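# Efficient Approximation with Neural Networks: A Characterization of the Gate Functions Equivalent to Splines

Claude

*Autonomous unpublished manuscript*

## Abstract

DasGupta and Schnitger call two classes of gate functions equivalent if each simulates the circuits of the other with polynomially larger size, linearly larger depth and exponentially small error. They show that five kinds of gate functions are equivalent to splines. We determine the entire equivalence class, without any regularity assumption. A class is equivalent to splines if and only if three conditions hold on the intervals available to a circuit. All gate functions must be approximable by small splines, some gate function must resist polynomials of exponential degree, and some gate function must resist splines of low degree with exponentially many knots. Whenever equivalence holds, it suffices to double the depth.

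The conditions are independent: *sine*, the hyperbolic cosine and the truncated powers each violate exactly one of them. We verify all three for a large class of Pfaffian gate functions. We also find that *sine* is strictly stronger than the standard sigmoid, which answers a question of DasGupta and Schnitger.

## 1 Introduction

We ask which gate functions give feedforward neural networks exactly the approximation power of splines. We begin by recalling the model of (DasGupta and Schnitger, 1993).

**Definition 1.1** **(a)** *Let $\Gamma$ be a class of real functions on subsets of $\mathbb R$. A $\Gamma$-circuit $C$ is a directed acyclic graph with $n$ sources, one sink, rational edge weights and rational vertex thresholds. The sources hold an input $x\in[-1,1]^n$. Any other vertex $v$ receives the weighted sum of the outputs of its predecessors minus its threshold; we call this value $y_v(x)$. The value received by the sink is $F_C(x)$. The remaining vertices are gates, and gate $v$ outputs $\gamma_v(y_v(x))$ for some $\gamma_v\in\Gamma$.*

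**(b)** *The size of $C$ is the number of non-source vertices. The level of a vertex is the length of a longest path ending in it, and the depth of $C$ is the level of the sink.*

**(c)** *$C$ has Lipschitz-bound $L$ if all numerators and denominators of weights and thresholds are at most $L$ in absolute value, and if each $\gamma_v$ is bounded by $L$ on $I_v=y_v([-1,1]^n)$ and is defined and $L$-Lipschitz on $I_v+[-1,1]$. $C$ has complexity at most $s$ if it has size at most $s$, Lipschitz-bound $2^s$ and at most $2^s$ sources.*

**(d)** *A spline is a continuous piecewise polynomial. The gate functions of a spline circuit are splines with at most one knot. For complexity at most $s$ we also require degrees at most $s$ and rational coefficients with numerators and denominators bounded by $2^s$.*

**Definition 1.2** *We write $\Gamma_1\le\Gamma_2$ if, for some constant $k$, every $\Gamma_1$-circuit of complexity at most $s$ and depth at most $d$ is uniformly approximated with error $2^{-s}$ by a $\Gamma_2$-circuit of complexity at most $(s+1)^k$ and depth at most $k(d+1)$. We write $\Gamma_1\equiv\Gamma_2$ if also $\Gamma_2\le\Gamma_1$. Spline circuits may appear on either side.*

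"Complexity" only abbreviates the requirements of DasGupta and Schnitger. They leave the number of sources implicit, but their Proposition 2.1 relies on fan-in at most $s$. Our results hold under that convention as well.

Their stated goal is to determine the gate functions equivalent to splines. Their main theorem establishes equivalence for the exponential function, the logarithm, non-polynomial rational functions, non-polynomial roots and the standard sigmoid $\sigma(x)=1/(1+e^{-x})$. It rests on a sufficient condition which requires a suitable power series and an approximation of a fast converging function.

Later work gives further simulations. Rational functions and linear splines are compared in (Telgarsky, 2017; Boullé *et al.*, 2020). Holstermann (2023) simulates linear splines by any gate function that is locally smooth with nonzero second derivative, but the depth grows with the accuracy. Zhang *et al.* (2024) simulate linear splines in doubled depth by gate functions that have a kink or are built from an S-shaped function. Exact characterizations are known for universal approximation, which disregards efficiency (Leshno *et al.*, 1993; Kratsios *et al.*, 2026). To our knowledge, no necessary and sufficient condition for equivalence to splines has been given.

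Our condition refers only to classical approximation of the gate functions themselves.

**Definition 1.3** **(a)** *A pair $(\gamma,I)$ is $t$-admissible if $I\subseteq[-2^t,2^t]$ is a compact interval, $|\gamma|\le2^t$ on $I$, and $\gamma$ is defined and $2^t$-Lipschitz on $I+[-1,1]$.*

**(b)** *For a class $\Gamma$ we set*
$$E_t(r,K)=\sup_{(\gamma,I)}\ \inf_g\ \|\gamma-g\|_I .$$
*Here $(\gamma,I)$ ranges over the $t$-admissible pairs with $\gamma\in\Gamma$, $g$ ranges over the real splines of degree at most $r$ with at most $K$ knots, and $\|\cdot\|_I$ is the supremum norm. An empty supremum is $0$.*

Our main result is the following.

**Theorem 1.1** *Let $\Gamma$ be an arbitrary class of gate functions. Then $\Gamma\equiv$ splines if and only if there is an integer $k\ge1$ such that, for all sufficiently large $s$,*

- **(A)** $E_s(s^k,s^k)<2^{-s}$,
- **(B)** $E_{s^k}(2^s,0)>2^{-s^k}$,
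- **(C)** $E_{s^k}(s,2^s)>2^{-s^k}$.

*In this case $\Gamma$-circuits of depth $d$ are simulated by spline circuits of depth $d$, and spline circuits of depth $d$ are simulated by $\Gamma$-circuits of depth $2d$.*

Each condition stays true when $k$ is increased, so they can be checked separately. Conditions (B) and (C) say only that a gate function is hard to approximate. They provide no power series, no kink and no limit at infinity, and the hard interval may change with $s$. The main work is to convert this hardness into circuits.

The conditions can be verified for large classes.

**Theorem 1.2** **(a)** *If $\gamma$ is piecewise Pfaffian (Definition 2.2), then $\{\gamma\}\le$ splines.*

**(b)** *Call $\gamma$ moderate if, after a substitution $x\mapsto\pm x+a$, it is infinitely differentiable on $[-1,\infty)$, is not a polynomial on $[0,\infty)$, and for some integer $c$ satisfies*
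$$|\gamma(x)|+|\gamma'(x)|\le(x+3)^c,\qquad|\gamma^{(r)}(x)|\le2^{(x+r+3)^c}\qquad(x\ge-1,\ r\ge0).$$
*If $\gamma$ is moderate, then splines $\le\{\gamma\}$.*

This contains the main theorem of DasGupta and Schnitger (Remark 3.1). It also settles their open problem on *sine* (Proposition 3.2).

Several ingredients are borrowed. Gate-by-gate substitution, counting of pieces, and assembling a spline from polynomials and a threshold follow DasGupta and Schnitger. They also use geometrically spaced scales, as does Newman (1964). Obtaining powers from difference quotients is standard (Leshno *et al.*, 1993; Mhaskar, 1996). So are Steklov averaging, majority amplification and the replacement of an integral by a random sample (see Barron, 1993). Proposition 2.3 adapts arguments on derivatives of constant sign and on geometric subdivision (Bombieri and Pila, 1989; Yomdin, 2008).

Section 2 treats the replacement of gates. Section 2.1 shows that (A) characterizes $\Gamma\le$ splines, and section 2.2 obtains polynomials from (A) and (C). Section 3 obtains the binary threshold from (B), completes both proofs and gives examples. Section 4 concludes.

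## 2 Replacing gate functions

Throughout, $\log=\log_2$, $|I|$ is the length of $I$, and
$$\Delta_h^rf(x)=\sum_{j=0}^r(-1)^{r-j}\binom rjf(x+jh).$$
Implied constants, and the meaning of "large $s$", depend only on $\Gamma$. It suffices to construct simulations for large $s$, since smaller $s$ are covered by increasing the constant in Definition 1.2.

We use the following classical results (Cheney, 1966; DeVore and Lorentz, 1993; Hoeffding, 1963).

**Fact 2.1** **(a)** *Let $h\neq0$. If $f$ is continuous on the closed interval between $x$ and $x+rh$ and $r$ times differentiable in its interior, then $\Delta^r_hf(x)=h^rf^{(r)}(\xi)$ for an interior point $\xi$.*

**(b)** *(Markov.) A polynomial $p$ of degree at most $N$ satisfies $\|p'\|_J\le2N^2\|p\|_J/|J|$.*

**(c)** *(Jackson.) There is an absolute constant $c_0$ such that, for $1\le r\le N/2$, each $g\in C^r[0,1]$ is within $(c_0/N)^r\|g^{(r)}\|_{[0,1]}$ of a polynomial of degree at most $N$.*

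**(d)** *(Bernstein.) Polynomials of degree $N$ approximate $|x|$ on $[-1,1]$ with error $\Omega(1/N)$.*

**(e)** *(Hoeffding.) The mean of $q$ independent random variables with values in $[-b,b]$ exceeds its expectation by $\varepsilon$ or more with probability at most $\exp(-q\varepsilon^2/(2b^2))$.*

It is convenient to compute with real weights and to round them at the end.

**Definition 2.1** **(a)** *An $m$-scheme is a circuit of size at most $m$, with at most $2^m$ sources and with real weights and thresholds bounded by $2^m$. Each gate $v$ comes with a compact interval $I_v\subseteq[-2^m,2^m]$ containing all its inputs. Its gate function $\varphi_v$ is bounded by $2^m$ and $2^m$-Lipschitz on $I_v$.*

**(b)** *A $\Gamma$-sum of complexity $m$ on an interval $J$ is a function*
$$c_0+\sum_ic_i\gamma_i(a_iy+b_i)$$
*with at most $m$ terms, where $\gamma_i\in\Gamma$ and all constants are reals bounded by $2^m$. We require $a_iJ+b_i\subseteq I_i$ for an $m$-admissible pair $(\gamma_i,I_i)$ with $|I_i|\ge2^{-m}$.*

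In a circuit of complexity $s$ each $y_v$ is continuous and $|y_v|\le(s+2)4^s\le2^{4s}$. Hence the circuit is a $4s$-scheme whose pairs $(\gamma_v,I_v)$ are $4s$-admissible.

**Proposition 2.1** *Let $C$ be an $m$-scheme of depth $d$, and let $\|\psi_v-\varphi_v\|_{I_v}\le\eta$ for each gate $v$.*

**(a)** *There is a circuit $C'$ on the same graph, with gate functions $\psi_v$ and real weights and thresholds bounded by $2^m$, such that gate $v$ receives only inputs from $I_v$ and $\|F_C-F_{C'}\|\le2^{3m^2}\eta$.*

**(b)** *Let $\eta=2^{-3m^2-s-1}$ and let each $\psi_v$ be a $\Gamma$-sum of complexity $M$ on $I_v$. Then a $\Gamma$-circuit of depth at most $d$ and complexity $\mathrm{poly}(m+M+s)$ approximates $F_C$ with error $2^{-s}$. The polynomial does not depend on $\Gamma$.*

**Proof.** **(a)** Assume that all outputs up to level $i$ have error at most $\varepsilon_i$, where $\varepsilon_0=0$. With the old weights, the input of a gate $v$ of level $i+1$ has error at most $\rho=m2^m\varepsilon_i$. We apply to this input the contraction about the midpoint of $I_v$ which maps $I_v+[-\rho,\rho]$ onto $I_v$. It moves points by at most $\rho$, and it can be absorbed into the weights and the threshold without violating the bound $2^m$.

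The output of $v$ now has error at most $\eta+2^{m+1}\rho$. We may therefore take $\varepsilon_{i+1}=\eta+8^m\varepsilon_i$. The error at the sink is at most $\varepsilon_m\le8^{m^2}\eta$.

**(b)** Expand each $\psi_v$ in $C'$ into its terms. The result is an $m'$-scheme of depth at most $d$, with $m'=\mathrm{poly}(m+M)$. Its pairs $(\gamma_v,I_v)$ are $m'$-admissible and satisfy $|I_v|\ge2^{-m'}$.

Set $\theta=2^{-3m'^2-m'-s-2}$ and repeat the procedure of (a), keeping the gate functions. This time contract onto the interval obtained by shortening $I_v$ by $\theta$ at both ends. Then round the weights and the threshold to multiples of $2^{-\mathrm{poly}(m'+s)}$ so that the input changes by at most $\theta$. Round the sink likewise.

Each gate input stays in $I_v$ and has error at most $2\rho+2\theta$. Thus the recurrence holds with $m'$ and $2^{m'+1}\theta$ in place of $m$ and $\eta$, and the additional error is at most $2^{-s-1}$. Admissibility yields the Lipschitz-bound. □

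### 2.1 Simulation by Splines

**Remark 2.1** *Suppose that on each piece of a partition of an interval, $f$ is within $\varepsilon$ of a polynomial of degree at most $r$, where $r\ge1$. Add to each polynomial the linear function that makes it agree with $f$ at the ends of its piece. We obtain a spline of degree at most $r$ which interpolates $f$ at the partition points and has error at most $2\varepsilon$.*

**Proposition 2.2** *Let a circuit with one source have size at most $m$ and depth at most $D$. If its gate functions are splines of degree at most $r$ $(r\ge1)$ with at most $K$ knots, then it computes a spline of degree at most $r^D$ with at most $(1+mKr^D)^D$ pieces.*

**Proof.** The degree grows by a factor of at most $r$ per level. Consider a piece on which all outputs of lower levels are polynomials. There the input of a gate is constant or meets each of its knots at most $r^D$ times. Hence each level cuts the piece at no more than $mKr^D$ points. □

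**Lemma 2.1** *$\Gamma\le$ splines if and only if (A) holds. In this case the simulation preserves depth.*

**Proof.** Assume $\Gamma\le$ splines and let $(\gamma,I)$ be $s$-admissible, where $I$ has midpoint $a$. If $|I|<2^{-2s}$, then the constant $\gamma(a)$ has error at most $2^{-s-1}$. Otherwise Proposition 2.1(b) approximates $\gamma(a+|I|x/2)$ with error $2^{-s-2}$ by a $\Gamma$-circuit of depth 2 and complexity $\mathrm{poly}(s)$. Simulate this circuit with error $2^{-s-2}$ by a spline circuit. By Proposition 2.2 we obtain a spline of degree $\mathrm{poly}(s)$, with $\mathrm{poly}(s)$ knots and total error at most $2^{-s-1}$. This proves (A).

Now assume (A) and let $C$ be a $\Gamma$-circuit of complexity $s$. Set $m=4s$ and $u=3m^2+s+2$. By (A) and Remark 2.1, each $\gamma_v$ is approximated on $I_v$ with error $2^{1-u}$ by an interpolating spline $g$ whose degree and number of knots are at most $u^k$.

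On pieces shorter than $2^{-2u}$ we replace $g$ by the linear interpolant of $\gamma_v$, which has slope at most $2^u$ in absolute value and error at most $2^{-u}$. On the other pieces Markov's inequality bounds all derivatives of $g$ by $2^{\mathrm{poly}(u)}$. Let $x_0<x_1<\cdots$ be the left ends of the pieces and write $y_+=\max\{y,0\}$. Then
$$g(y)=g(x_0)+\sum_i\sum_{j=1}^{u^k}c_{ij}(y-x_i)_+^j\quad\text{on }I_v,\qquad|c_{ij}|\le2^{\mathrm{poly}(u)}.$$
This is a sum of complexity $\mathrm{poly}(s)$ over the class $\{y_+^j:1\le j\le u^k\}$. Proposition 2.1(b) provides the spline circuit. □

We next verify (A) for the following class (see Yarotsky, 2021).

**Definition 2.2** *Analytic functions $f_1,\dots,f_q$ on an open interval form a Pfaffian chain if each $f_i'$ is a polynomial in $x,f_1,\dots,f_i$. A polynomial in $x,f_1,\dots,f_q$ is called Pfaffian. A function is piecewise Pfaffian if its domain is a finite union of points and open intervals, and it is Pfaffian on each of the intervals.*

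**Fact 2.2** (Khovanskii, 1991; see also Gabrielov and Vorobjov, 2004.) *For a fixed Pfaffian chain on an interval, a polynomial of degree $N$ in $x,f_1,\dots,f_q$ vanishes identically or has at most $\mathrm{poly}(N)$ zeros.*

**Proposition 2.3** *If $\gamma$ is piecewise Pfaffian, then $\{\gamma\}$ satisfies (A).*

**Proof.** Let $(\gamma,I)$ be $s$-admissible and set $r=2s+2$. On each Pfaffian piece, $\gamma^{(r)}$ and $\gamma^{(r+1)}$ are polynomials of degree $O(r)$ in $x$ and the chain. Cut $I$ at their isolated zeros and at the ends of the Pfaffian pieces. By Fact 2.2 this gives $\mathrm{poly}(s)$ intervals $[a,b]$, inside each of which $|\gamma^{(r)}|$ is monotone.

Let $a<x<b$ and $\rho=\min\{x-a,b-x\}$. Apply Fact 2.1(a) with step $\pm\rho/r$, in a direction in which $|\gamma^{(r)}|$ does not decrease. We obtain
$$|\gamma^{(r)}(x)|\le2^s(2r/\rho)^r\le r!\,2^s(2e/\rho)^r.$$
Thus, if the length of a subinterval is at most $1/12$ of its distance from $\{a,b\}$, a Taylor polynomial of degree $r-1$ has error at most $2^{s-r}=2^{-s-2}$ on it.

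Within distance $2^{-2s-2}$ of $a$ or $b$ a constant achieves the same error. Since $b-a\le2^{s+1}$, the remainder of $[a,b]$ splits into $O(s)$ subintervals of the above kind. Remark 2.1 gives a spline of degree $O(s)$ with $\mathrm{poly}(s)$ knots and error at most $2^{-s-1}$. □

Theorem 1.2(a) follows from Lemma 2.1 and Proposition 2.3.

### 2.2 Generating Polynomials

**Definition 2.3** *$\Gamma$ generates powers if, for all large $s$ and all $1\le N\le s$, a $\Gamma$-sum of complexity $\mathrm{poly}(s)$ approximates $x^N$ on $[-1,1]$ with error $2^{-s}$.*

A gate function satisfying (A) and (C) is not assumed to have derivatives. We use those of a very accurate spline approximation instead.

**Lemma 2.2** *If $\Gamma$ satisfies (A) and (C), then $\Gamma$ generates powers.*

**Proof.** Set $t=s^k$ and $U=13t^2$. For large $s$ we have $U^k\le2^s$. By (C) there is a $t$-admissible pair $(\gamma,I)$ for which no spline of degree at most $s$ with at most $2^s$ knots achieves error $2^{-t}$. By (A) there is a spline $g$, whose degree and number of knots are at most $2^s$, with $\|\gamma-g\|_I\le2^{-U}$.

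Let $1\le N\le s$. On some piece $J$, the polynomial $p=g|_J$ has distance more than $2^{-t-2}$ from all polynomials of degree less than $N$. Otherwise Remark 2.1 would contradict the choice of $(\gamma,I)$.

Comparing $p$ with the value of $\gamma$ at the midpoint of $J$ shows $|J|\ge2^{-2t-2}$. Comparing $p$ with its Taylor polynomial at the midpoint shows
$$M:=\|p^{(N)}\|_J\ge2^{-t-2}2^{-tN}\ge2^{-2t^2}.$$
Markov's inequality gives $\|p^{(N+1)}\|_J\le2^{2s+2t+3}M\le2^{6t}M$.

Choose $y_0\in J$ with $|p^{(N)}(y_0)|=M$ and set $h=2^{-9t}$. Since $2Nh\le2^{-8t}\le|J|$, there is $b$ with $y_0\in[b-Nh,b+Nh]\subseteq J$. Define
$$\psi(x)=\frac{\Delta^N_{hx}\gamma(b)}{h^Np^{(N)}(y_0)}\qquad(|x|\le1).\tag{1}$$
This is a $\Gamma$-sum of complexity $O(t^2)$.

With $p$ in place of $\gamma$, the quotient equals $x^Np^{(N)}(\xi)/p^{(N)}(y_0)$ for some $\xi\in J$ with $|\xi-y_0|\le2^{-8t}$. It therefore differs from $x^N$ by at most $2^{-2t}$. Returning to $\gamma$ changes the quotient by at most $2^{N-U}h^{-N}M^{-1}\le2^{t-2t^2}$. The total error is at most $2^{-s}$. □

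## 3 Equivalence to splines

Once powers are available, (B) decides whether splines can be simulated.

**Theorem 3.1** *Assume that $\Gamma$ generates powers. Then splines $\le\Gamma$ if and only if (B) holds. In this case depth $d$ is simulated in depth $2d$.*

The central step uses (B) alone. It shows that one layer of gates can estimate the order of magnitude of its input over an exponentially large range.

**Lemma 3.1** *Assume (B). For all large $s$ there is a $\Gamma$-sum $\Lambda$ of complexity $\mathrm{poly}(s)$ on $[0,1]$ with*
$$\bigl|\Lambda(y)-\min\{s,\log(1/y)\}\bigr|=O(\log s)\qquad(0\le y\le1).$$

**Proof.** Set $t=(3s)^k$ and $\delta=2^{-2s}$, so that $t\delta\le1/2$. By (B) there is a $t$-admissible pair $(\gamma,[a,b])$ such that $f(x)=\gamma(a+(b-a)x)$ has distance more than $2^{-t}$ on $[0,1]$ from the polynomials of degree at most $2^{3s}$. In particular $b-a\ge2^{-2t}$. Moreover $f$ is bounded by $2^t$ and is $2^{2t+1}$-Lipschitz.

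**(1) A bounded function with a steep increment.** Let $W$ be the sum of $t$ independent random variables, each uniform on $[0,\delta/t]$. For $x\in[0,1]$ set
$$g(x)=\sum_{j=1}^t(-1)^{j+1}\binom tj\,\mathbb E\,f\bigl((1-j\delta)x+jW\bigr).$$
All arguments lie in $[0,1]$, and
$$f(x)-g(x)=(-1)^t\,\mathbb E\,\Delta^t_{W-\delta x}f(x).\tag{2}$$

The function $y\mapsto\mathbb Ef(y+jW)$ has the continuous $t$-th derivative $(t/(j\delta))^t\Delta^t_{j\delta/t}f(y)$. Hence $\|g^{(t)}\|\le(8t/\delta)^t$. By Jackson's theorem, $g$ is within $(8c_0t2^{-s})^t\le4^{-t}$ of a polynomial of degree at most $2^{3s}$. Therefore $\|f-g\|>2^{-t}-4^{-t}\ge4^{-t}$.

By (2), some $t$-th difference of $f$ with step in $[-\delta,\delta]$ has absolute value at least $4^{-t}$. Reversing the order of its points if necessary, we may assume that its step $h$ is positive. Let $M_j$ be the maximum of $|\Delta_h^jf|$ on $[0,1-jh]$. Since $M_0\le2^t$ and $M_t\ge4^{-t}$, there is $j<t$ with $M_{j+1}\ge M_j/8$. Also $M_j\ge2^{-t}M_t\ge8^{-t}$. Set
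$$G=\Delta^j_hf/M_j\qquad\text{on }J=[0,1-jh].$$
Then $|J|\ge1/2$, $|G|\le1$, and $G$ is $2^{6t}$-Lipschitz. Its values at the two ends of some subinterval of length $h$ differ by at least $1/8$.

**(2) An increment that survives averaging.** At one of these two ends, $G$ differs by at least $1/16$ from its mean over the subinterval. Halve the subinterval $6t$ times, always keeping that end. The last mean is within $h\le1/32$ of the value at the end. Hence some halving changes the mean by at least $1/(192t)$. The means over the two halves then differ by at least $1/K$, where $K=96t$.

Let $w\le\delta$ be the length of these halves. Among all pairs of adjacent subintervals of $J$ of length $w$, choose one that *maximizes* the absolute difference of the means. Parametrize the pair by $x_0\pm wy$ with $0\le y\le2$. Since $|J|\ge1/2$, we can choose the orientation so that $x_0\pm wy\in J$ for $0\le y\le1/(4w)$. Note that $1/(4w)\ge2^s+2$. Put
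$$H(y)=G(x_0\pm wy),\qquad P(y)=\int_y^{y+1}H,\qquad\beta=P(1)-P(0).$$
Then $|P|\le1$, $P$ is 2-Lipschitz, and
$$|\beta|\ge1/K,\qquad|P(y+1)-P(y)|\le|\beta|\quad(0\le y\le2^s).\tag{3}$$

**(3) Counting scales.** For $0\le y\le2^s$ define
$$\chi(y)=\frac1\beta\int_0^1\bigl(P(\tau y+1)-P(\tau y)\bigr)\,d\tau.$$
By (3) we have $|\chi|\le1$, and the Lipschitz property of $P$ gives $|\chi(y)-1|\le2Ky$. For $y>0$ the integral telescopes:
$$\chi(y)=\frac1{\beta y}\Bigl(\int_y^{y+1}P-\int_0^1P\Bigr),\qquad\text{so}\qquad|\chi(y)|\le\frac{2K}y.$$
Thus $\chi$ is close to 1 for small $y$ and close to 0 for large $y$, however $G$ behaves elsewhere.

For $0\le y\le1$ set $S(y)=\sum_{i=1}^s\chi(2^iy)$. This sum differs from the number of indices $i$ with $2^iy\le1$ by at most
$$2\sum_{i\ge0}\min\{2,\,2K2^{-i}\}=O(\log K)=O(\log s).$$
That number is within 1 of $\min\{s,\log(1/y)\}$.

**(4) Sampling.** For independent $\tau,\omega$, uniform on $[0,1]$, the value $S(y)$ is the expectation of
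$$\Lambda_{\tau,\omega}(y)=\frac1\beta\sum_{i=1}^s\bigl(H(2^i\tau y+\omega+1)-H(2^i\tau y+\omega)\bigr).$$
These functions are bounded by $2sK$ and, for large $s$, are $2^{8t}$-Lipschitz.

Let $\Lambda$ be the mean of $64ts^2K^2$ independent copies. At a fixed point, $|\Lambda-S|\ge1$ has probability at most $2e^{-8t}$. Hence some outcome satisfies $|\Lambda-S|<1$ at all $2^{8t}+1$ multiples of $2^{-8t}$ in $[0,1]$. For this outcome $\|\Lambda-S\|_{[0,1]}\le3$.

Finally, $\Lambda$ is a linear combination of $\mathrm{poly}(s)$ terms $\gamma(a_iy+b_i)$ with arguments in $[a,b]$. Because $M_j\ge8^{-t}$, all constants are bounded by $2^{O(t)}$. □

A polynomial turns this rough estimate into an accurate binary threshold.

**Lemma 3.2** *Assume (B). For all large $u$ there are a $\Gamma$-sum $\Lambda$ of complexity $\mathrm{poly}(u)$ on $[0,1]$ and a polynomial $T(z,\lambda)$, of degree $\mathrm{poly}(u)$ and with coefficients bounded by $2^{\mathrm{poly}(u)}$, such that*
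$$|z|\cdot\bigl|T(z,\Lambda(z^2))-\mathbf 1_{z\ge0}\bigr|\le2^{-u}\qquad(|z|\le1).$$

**Proof.** Apply Lemma 3.1 with $s=2u$ and write $\lambda=\Lambda(z^2)$. Then $|\lambda|\le3u$. For an integer $\kappa=\mathrm{poly}(u)$, the value $2^{\lambda/2}$ is within a factor $\kappa$ of $\min\{2^u,1/|z|\}$.

The Taylor polynomial $Q$ of $2^{\lambda/2}$ at 0 of degree $20u$ is within a factor 2 of this function on $[-3u,3u]$. Hence
$$\zeta=zQ(\lambda)/(2\kappa)$$
lies in $[-1,1]$ and has the sign of $z$. If $|z|\ge2^{-u}$, then $|\zeta|\ge1/(4\kappa^2)$.

Let $T$ be the probability that a sum of $32\kappa^4u$ independent $\pm1$-valued variables with mean $\zeta$ is positive. This is a polynomial in $\zeta$, and thus in $(z,\lambda)$, with the required degree and coefficients. For $|z|\ge2^{-u}$ it is within $e^{-u}$ of $\mathbf 1_{z\ge0}$, by Hoeffding's inequality. For $|z|<2^{-u}$ it suffices that $0\le T\le1$. □

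**Proof of Theorem 3.1.** The necessity of (B) is shown in Proposition 3.1 below. Assume (B), and let $C$ be a spline circuit of complexity $s$ and depth $d$. Set $m=4s$.

On $I_v$, the gate function of $v$ equals a polynomial $p_v$ to the left of a point $\xi_v\in I_v$ and a polynomial $q_v$ to its right. If $I_v$ contains no knot, take $p_v=q_v$. With $z=(y-\xi_v)/2^{m+1}\in[-1,1]$, define
$$R_v(y,\lambda)=p_v(y)+\bigl(q_v(y)-p_v(y)\bigr)T(z,\lambda),\qquad\psi_v(y)=R_v(y,\Lambda(z^2)).$$
Since $p_v(\xi_v)=q_v(\xi_v)$, we have $|q_v(y)-p_v(y)|\le2^{\mathrm{poly}(s)}|z|$ on $I_v$. By Lemma 3.2, $\psi_v$ approximates the gate function with error $2^{\mathrm{poly}(s)-u}$. For a suitable $u=\mathrm{poly}(s)$, Proposition 2.1(a) yields a circuit $C'$ with gate functions $\psi_v$ and $\|F_C-F_{C'}\|\le2^{-s-1}$.

We now compute $F_{C'}$ exactly by a scheme with two kinds of gates: $\Lambda$ on $[0,1]$, and powers $y^N$ on $[-1,1]$ with $N\le\mathrm{poly}(s)$. Let $y_v$, $z_v$ and $\lambda_v=\Lambda(z_v^2)$ denote the values occurring in $C'$. For a gate $v$ of level $\ell$, we arrange inductively that

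- $y_v$ and $z_v^2$ are affine combinations of power gates of level at most $2\ell-1$, and
- $\lambda_v$ is the output of a $\Lambda$-gate of level at most $2\ell$.

The second property follows from the first. For the first, write
$$y_v=a_v+\sum_iw_{iv}R_i(y_i,\lambda_i),$$
where $a_v$ is an affine function of the sources and $i$ ranges over the gates feeding $v$. After expansion, $y_v$ and $z_v^2$ consist of $\mathrm{poly}(s)$ monomials with coefficients bounded by $2^{\mathrm{poly}(s)}$. Each monomial involves at most four of the quantities $a_v,y_i,\lambda_i$. By induction these quantities are affine combinations of vertices of level at most $2\ell-2$.

Taking mixed differences of $y^N$ gives, for $\alpha\in\mathbb N^4$ with $|\alpha|=N$,
$$N!\prod_{j=1}^4X_j^{\alpha_j}=\sum_{0\le\mu\le\alpha}(-1)^{N-|\mu|}\prod_{j=1}^4\binom{\alpha_j}{\mu_j}\cdot\Bigl(\sum_{j=1}^4\mu_jX_j\Bigr)^N.$$
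So one further level of $\mathrm{poly}(s)$ power gates suffices. Their inputs are bounded by $2^{\mathrm{poly}(s)}$. We scale them into $[-1,1]$ and compensate in the outgoing weights. Every $y_v$ is represented by its own new gates, so the bounds on the weights do not accumulate.

The input of the sink is obtained in the same way. Thus $F_{C'}$ is computed by a $\mathrm{poly}(s)$-scheme of depth at most $2d$. The function $\Lambda$ is a $\Gamma$-sum. Since $\Gamma$ generates powers, the other gates have $\Gamma$-sum approximations of complexity $\mathrm{poly}(s)$ with any prescribed error $2^{-\mathrm{poly}(s)}$. Proposition 2.1(b), applied with $s+1$, completes the simulation. □

The converse needs no assumption on $\Gamma$.

**Proposition 3.1** *If splines $\le\Gamma$, then (B) and (C) hold.*

**Proof.** The functions $|x|$ and $x^N$ with $N\le u$ have spline circuits of depth 2 and complexity $2u$. Hence there are positive integers $c,D$ such that, for $u\ge2$, these functions are approximated with error $2^{-u}$ by $\Gamma$-circuits of depth at most $D$ which are $m$-schemes with $m$-admissible pairs, where $m=u^c$.

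Set $u=s^{D+2}$, $k=2c(D+2)+1$ and $t=s^k$. For large $s$ we have $t\ge3m^2+u+1$. Suppose that $E_t(r,K)\le2^{-t}$. Then every gate function is within $2^{1-t}$, on its interval, of a spline of degree at most $r$ with at most $K$ knots. By Propositions 2.1(a) and 2.2, both $|x|$ and $x^N$ are within $2^{1-u}$ of splines of degree at most $r^D$ with at most $(1+mKr^D)^D$ pieces.

For $(r,K)=(2^s,0)$, a polynomial of degree at most $2^{sD}$ approximates $|x|$ with error $2^{1-u}$. For large $s$ this contradicts Fact 2.1(d). Hence (B) holds.

For $(r,K)=(s,2^s)$, take $N=s^D+1$. For large $s$ there are at most $2^{2sD}$ pieces, so one piece contains $N+1$ points with spacing $h=2^{-3sD}$. There the $N$-th difference of the spline is 0, while that of $x^N$ is $N!h^N$. Thus $h^N\le2^{N+1-u}$, which gives $u\le1+N+3sDN=O(s^{D+1})$. This is false for large $s$, and (C) follows. □

**Proof of Theorem 1.1.** The three conditions are necessary by Lemma 2.1 and Proposition 3.1. Conversely, (A) gives $\Gamma\le$ splines with unchanged depth. By Lemma 2.2, (A) and (C) imply that $\Gamma$ generates powers. With (B), Theorem 3.1 gives splines $\le\Gamma$ with doubled depth. □

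Our next goal is Theorem 1.2(b). It follows from Theorem 3.1 and the next lemma, since a fixed substitution $x\mapsto\pm x+a$ changes the admissibility parameter only by a constant.

**Lemma 3.3** **(a)** *Assume that $\gamma$ is not a polynomial on $[0,\infty)$. Assume also that, for an integer $c$ and all $T\ge0$, it is bounded by $(T+3)^c$ and $(T+3)^c$-Lipschitz on $[-1,T]$. Then $\{\gamma\}$ satisfies (B).*

**(b)** *If $\gamma$ is moderate, then $\{\gamma\}$ satisfies (B) and generates powers.*

**Proof.** **(a)** A continuous function whose differences of order $c+1$ all vanish is a polynomial. Hence $\theta=|\Delta^{c+1}_{h_0}\gamma(x_0)|>0$ for some $x_0\ge0$ and $h_0>0$. Set $\varepsilon=\min\{1,\theta2^{-c-2}\}$ and $T=r^{2c+3}$, with $r$ large.

If a polynomial $p$ of degree at most $r$ satisfied $\|\gamma-p\|_{[0,T]}\le\varepsilon$, then Fact 2.1(a) and (b) would give
$$\frac\theta2\le|\Delta^{c+1}_{h_0}p(x_0)|\le\Bigl(\frac{2h_0r^2}T\Bigr)^{c+1}\bigl((T+3)^c+1\bigr)=O(1/r).$$
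So no such polynomial exists. For $r=2^s$ the pair $(\gamma,[0,T])$ is $O(s)$-admissible, and (B) holds with $k=2$.

**(b)** Part (a) applies. Take $r=s$ in its proof and let $1\le N\le s$. Taylor's theorem gives $M:=\|\gamma^{(N)}\|_{[0,T]}\ge\varepsilon T^{-N}$. By moderation, some $L=2^{\mathrm{poly}(s)}$ bounds both $M$ and $\|\gamma^{(N+1)}\|_{[0,T]}$.

Use the quotient (1) with $\gamma$ in place of $p$, with $J=[0,T]$ and with $h=2^{-s}M/(2NL)$. It is a $\{\gamma\}$-sum of complexity $\mathrm{poly}(s)$, and it differs from $x^N$ by at most $2NhL/M=2^{-s}$. □

**Remark 3.1** *Let $\gamma$ be Pfaffian on a half-line. Then $\gamma^{(r)}$ is a polynomial of degree $O(r)$ in $x$ and the chain, with coefficients bounded by $2^{\mathrm{poly}(r)}$. Theorem 1.2 therefore gives a simple test. A piecewise Pfaffian $\gamma$ is equivalent to splines if, on some half-line, it is not a polynomial, $\gamma$ and $\gamma'$ grow at most polynomially, and its chain is bounded by $2^{\mathrm{poly}(|x|)}$.*

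*The five cases of DasGupta and Schnitger follow from the chains $(e^x)$ on the negative half-line, $(1/x,\ln x)$, $(1/q)$ for a rational function $p/q$, $(1/x,x^\alpha)$, and $(\sigma)$. The test also covers $\arctan$, the Gaussian, the error function, softplus, SiLU, GELU and ELU.*

We now show that none of the three conditions can be omitted.

**Proposition 3.2** **(a)** *Sine violates only (A). It simulates the standard sigmoid, but not conversely.*

**(b)** *The hyperbolic cosine violates only (B). Thus $e^x+e^{-x}$ is strictly weaker than $e^x$.*

**(c)** *For each integer $j\ge1$, the truncated power $x_+^j$ violates only (C).*

**Proof.** **(a)** *Sine* is moderate, so it simulates splines and satisfies (B) and (C). A spline of degree $r$ with $K$ knots changes sign at most $(r+1)(K+1)$ times. An approximation of *sine* on $[0,2^s]$ with error $1/2$ needs $\Omega(2^s)$ sign changes, so (A) fails; this is the oscillation argument of DasGupta and Schnitger. The comparison with $\sigma$ follows from $\{\sigma\}\equiv$ splines.

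**(b)** The function is Pfaffian, so (A) holds. Every $t$-admissible interval lies in $[-t-1,t+1]$, where a Taylor polynomial of degree $O(t)$ has error at most $2^{-t}$. Hence (B) fails for every $k$.

On $[1,2]$ all derivatives of $\cosh$ are at least 1. For large $s$, a spline of degree $s$ with $2^s$ knots has a piece containing $s+2$ points of $[1,2]$ with spacing $h=2^{-2s}$. A difference of order $s+1$ shows that its error is at least $(h/2)^{s+1}>2^{-s^3}$. Hence (C) holds.

**(c)** The function is itself a spline of fixed degree, so (A) holds and (C) fails. Lemma 3.3(a), applied to $(x-1)_+^j$, gives (B). □

Condition (A) enters the proof of splines $\le\Gamma$ through Lemma 2.2. This use is essential.

**Proposition 3.3** *The function $\gamma(x)=\sum_{j\ge2}(1-|x-j^2|)_+$ satisfies (B) and (C), but it is incomparable with splines.*

**Proof.** The pair $(\gamma,[0,2^t])$ is $t$-admissible, and $\gamma$ alternates $\Omega(2^{t/2})$ times between 0 and 1 on this interval. Counting crossings of the level $1/2$ shows that (A) fails and that (B) and (C) hold with $k=2$. It remains to show that $\{\gamma\}$-circuits cannot approximate $x^2$ efficiently.

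Take a circuit with one source, size $m$ and depth $d$. We modify it level by level, maintaining a partition of $[-1,1]$ on whose pieces all outputs so far are affine. Consider a gate and a piece $J$, and suppose that the range of the gate's input on $J$ meets $q$ of the spikes of $\gamma$.

If $q\le4m$, we add at most $12m$ cut points. Otherwise we replace the gate's output on $J$ by 0. In that case the range has length at least $(q+1)^2-6\ge q^2$, of which the spikes cover at most $2q$. So the output changes on a fraction at most $1/(2m)$ of $J$.

The final partition has at most $P=(1+12m^2)^d$ pieces, and the two circuits agree on a set of measure at least 1. Some piece therefore contains three points of this set at mutual distance at least $1/(3P)$. At these points the second divided difference of the circuit is 0, and that of $x^2$ is 1. The error is thus at least $1/(18P^2)=m^{-O(d)}$. □

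Finally we record two limits on strengthening the results.

**Remark 3.2** **(a)** *Polynomial growth in Theorem 1.2(b) is best possible. Let $\omega\ge1$ grow faster than every polynomial. Choose $0<a_j\le2^{-j^2}$ so small that $a_jx^j$ and all its derivatives are bounded by $2^{-j}\omega(|x|)$. Then $\gamma(x)=\sum_{j\ge1}a_jx^j$ is entire and not a polynomial, and $\gamma$ and all its derivatives are bounded by $\omega(|x|)$. On $[-2^t,2^t]$, truncation after degree $2t$ has error at most $\sum_{j>2t}2^{-j^2/2}\le2^{-t}$. Hence (B) fails.*

**(b)** *Depth $2d$ in Theorem 1.1 cannot be replaced by depth $d$. Borwein and Erdélyi (1996) show that a real sum $g=a_0+\sum_{j=1}^ma_je^{\lambda_jx}$ satisfies*
$$|g'(y)|\le\frac{(2m-1)\,\|g\|_{[a,b]}}{\min\{y-a,b-y\}}\qquad(a<y<b).$$
*Let an $\{\exp\}$-circuit of depth 2 with $m$ gates compute a function $F$ within $\varepsilon\le1/16$ of $|x|$, and set $h=4\varepsilon$. Then $g(x)=(F(x+h)-F(x))/h$ is such a sum. It is bounded by $3/2$ on $[-1,3/4]$, and $g(0)-g(-h)\ge1$. Hence $m\ge1/(16\varepsilon)$.*

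## 4 Conclusions and Open Problems

There are exactly three ways in which a class of gate functions can fail to be equivalent to splines. Some gate function may be too complicated for small splines, all gate functions may be too close to polynomials, or all may be too close to splines of low degree. If none of these occurs, then hardness of approximation supplies both the polynomials and the binary threshold, and doubling the depth suffices.

We leave two questions open.

- Which classes violating (A) simulate splines? Theorem 3.1 answers this for classes that generate powers. By Proposition 3.3, conditions (B) and (C) do not suffice in general.
- Can the factor 2 in the depth be lowered for every class equivalent to splines?
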